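# Limits of Trajectory-Informed Derivative Estimation: A Sharp Constant per Query and a Staircase for Virtual Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZoRD algorithm of Shu et al. (2023) estimates derivatives of a Gaussian process (GP) from past noisy queries. It then takes query-free *virtual updates* wherever the estimate passes a confidence test. We prove lower bounds and matching constructions for both components, for smooth isotropic kernels in dimension $d$.

First, any $T$ queries reduce the total variance of a gradient by at most $\gamma T$, for an explicit constant $\gamma$. This holds at every positive noise level for the squared exponential kernel, and at sufficiently small noise for the other kernels, including Matérn-5/2. For $T\le d+1$, a rescaled finite difference on a regular simplex achieves $\gamma(T-1)$, so it is optimal to within one query.

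Second, the largest number of $\rho$-separated inputs that can pass the test is $\exp(\Theta((T/d)^{1/p}))$. Here $p$ is a mixed Poisson quantile determined by the kernel, the threshold and $\rho$. We prove this for $p\ge1$, away from the thresholds at which $p$ jumps, and for $Cd\le T\le d^{1+\alpha}$ with constants $C,\alpha>0$. For a test based on the average variance, the range extends to $d^2/C$.

## 1 Introduction

Zeroth-order optimization commonly runs gradient descent on finite difference (FD) estimates and pays for new queries at every step. Shu et al. (2023) propose to avoid this cost when the objective is sampled from a GP. Their algorithm, ZoRD, estimates the derivative by its posterior mean given the optimization trajectory. It keeps descending without further queries while the posterior covariance of the derivative remains small.

The first component is meant to extract more from each query than FD methods do. Its analysis bounds the error by a multiple of $r^T$, for a contraction factor $r\le1$ that is not evaluated. The setting of most interest has fewer queries than dimensions: ZoRD's image attacks use a few hundred queries in dimension at least 784. *How much derivative uncertainty can each query remove?* We determine the sharp constant for the squared exponential kernel, and for other smooth isotropic kernels at small noise. In these cases, with $T\le d+1$, no trajectory improves on a suitable FD estimator by more than one query (Sec. 3.1).

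The second component has a different source of savings, since the same data can serve many inputs. *At how many separated inputs can $T$ queries make the derivative trustworthy?* Treating each input separately gives order $T/d$ inputs. We show that sharing queries gives $\exp(\Theta((T/d)^{1/p}))$ inputs over a polynomial range of budgets above $d$, and that no design does better. As the separation grows, the exponent falls through $1,\frac12,\frac13,\dots$ at explicit thresholds. Although this count is large, a chain of trusted steps of bounded length has displacement only $O(T/d)$ when $T\ll d^2$ (Sec. 3.2).

The impossibility results hold for every set of queries. They therefore cover all learning rates, optimizers and exploration rules. Related work is discussed in Appx. A.

## 2 Preliminaries

### 2.1 Problem Setup

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Throughout,

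$$k(x,x')=\int e^{-\lambda\|x-x'\|^2/2}\,\omega(d\lambda),\qquad \int\lambda\,d\omega=1,\qquad\int\lambda^2\,d\omega<\infty, \tag{1}$$

where $\omega$ is a probability measure on $(0,\infty)$. The middle condition fixes the unit of length so that $\nabla f(x)\sim\mathcal N(0,I)$. The squared exponential (SE) kernel has $\omega=\delta_1$. The class also contains the rational quadratic kernels and the Matérn kernels with $\nu>2$.

Our impossibility results also apply on any smaller domain. Our constructions require the domain to contain their queries.

### 2.2 Derivative Estimation and Virtual Updates

A *design* is a list of queries $x_1,\dots,x_T$. Let $K=[k(x_i,x_j)]$, and let $G(x)$ have rows $\nabla_xk(x,x_i)^\top$. Even if the design is chosen adaptively, the posterior covariance of $\nabla f(x)$ is

$$\Sigma_T(x)=I-G(x)^\top(K+\sigma^2I)^{-1}G(x). \tag{2}$$

Shu et al. denote this matrix by $\partial\sigma_T^2(x)$. Their factor $r$ is the maximum of $(\|\Sigma_t(x)\|_2/\|\Sigma_{t-1}(x)\|_2)^{1/2}$ over $x$ and $t$. For the kernels (1), $\Sigma_1(x_1)=I$, so $r=1$. Their bound therefore gives no decay here.

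For a threshold $c\in(0,1)$, define

$$\mathcal R=\{x:\|\Sigma_T(x)\|_2\le c\},\qquad \overline{\mathcal R}=\{x:\operatorname{tr}\Sigma_T(x)\le cd\}.$$

ZoRD continues its virtual updates while the iterate lies in the *trusted region* $\mathcal R$. The larger region $\overline{\mathcal R}$ tests only the average variance.

## 3 Theoretical Analysis

### 3.1 Derivative Estimation Error

Define

$$g(v)=\int\lambda e^{-\lambda v}d\omega,\qquad s(v)=v\,g(v/2)^2,\qquad \ell(v)=\int(1-e^{-\lambda v})\,d\omega,$$

and

$$\gamma=\max_{v>0}\frac{s(v)}{\ell(v)+\sigma^2}\in(0,1). \tag{3}$$

Let $v_*$ be a maximizer.

**Theorem 1** (Sharp Reduction per Query). *For each kernel (1) there is $\sigma_0>0$, with $\sigma_0=\infty$ for the SE kernel, such that the following hold.*

*(a) If $0<\sigma<\sigma_0$, then for every $d$, every design of size $T$ and every $x$,*

$$\operatorname{tr}\Sigma_T(x)\ge d-\gamma T.$$

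*(b) Let $\sigma>0$ and $2\le T\le d+1$. Query the $T$ vertices of a regular simplex with center $x$ and edge length $\sqrt{2v_*}$. Then a scalar multiple of the FD estimator has mean squared error at most $d-\gamma(T-1)$.*

The proof is in Appx. B.1. For the SE kernel,

$$\gamma e^{1-\gamma}=\frac1{1+\sigma^2},\qquad\text{that is,}\qquad \gamma=-W_0\!\left(-\frac1{e(1+\sigma^2)}\right),$$

where $W_0$ is the principal Lambert function. For example, $\gamma\approx0.87$ at $\sigma=0.1$ and $\gamma\approx0.23$ at $\sigma=1$.

The difficulty in (a) is that the nonlinear part of $f$ acts as correlated noise. A design can cancel some of it, as central differences do. The theorem shows that no such cancellation raises the average yield of a query above $\gamma$.

**Trajectories vs. FD Methods.** Suppose $\sigma<\sigma_0$. Conditioning on the data shows that every algorithm using $T$ queries and returning an input $\hat x$ and a vector $\hat g$ satisfies

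$$\mathbb E\|\nabla f(\hat x)-\hat g\|^2\ge d-\gamma T.$$

For $T\le d$, the FD estimator in (b) matches this bound with $T+1$ queries. Taking $\hat g=0$ gives the same lower bound on the expected squared gradient norm of any optimizer's output.

**The First Trusted Input.** The matrix subtracted in (2) has rank at most $T$. Hence, for $\sigma<\sigma_0$, the region $\mathcal R$ is empty unless

$$T\ge\max\{d,(1-c)d/\gamma\}.$$

The simplex with $d+1$ vertices gives $\Sigma_T(x)\preceq(1-\gamma)I$. So $d+o(d)$ queries can produce a trusted input if and only if $c\ge1-\gamma$.

### 3.2 Capacity and Reach of Virtual Updates

A set is *$\rho$-separated* if its points are at mutual distance at least $\rho$. Let $N(T,d)$ be the supremum, over designs of size $T$, of the size of a $\rho$-separated subset of $\mathcal R$. Define $\overline N(T,d)\ge N(T,d)$ in the same way from $\overline{\mathcal R}$.

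The answer depends on the mixed Poisson tails

$$\tau_j(v)=\int\mathbb P\big(\mathrm{Poisson}(\lambda v)>j\big)\,\lambda\,\omega(d\lambda).$$

These increase continuously in $v$ and decrease to zero in $j$.

**Theorem 2** (Capacity Staircase). *Fix a kernel (1), any $\sigma>0$, and $c\in(0,1)$, $\rho>0$. Suppose that an integer $p\ge1$ satisfies*

$$\tau_p(\rho^2/2)<c<\tau_{p-1}(\rho^2/2). \tag{4}$$

*There are $C,\alpha>0$, independent of $T$ and $d$, such that for $Cd\le T\le d^2/C$,*

$$C^{-1}(T/d)^{1/p}\le\ln\overline N(T,d)\le C(T/d)^{1/p}.$$

*The upper bound also holds for $N(T,d)$. So does the lower bound if, in addition, $T\le d^{1+\alpha}$.*

The proof is in Appx. B.2. For illustration, take the unit SE kernel and ZoRD's threshold $c=0.35$. The exponent is $1$ for $0.93<\rho<1.57$ and $1/2$ for $1.58<\rho<2.04$.

The construction explains the staircase. A sphere in $\mathbb R^m$ of radius slightly above $\rho/\sqrt2$ contains $e^{\Omega(m)}$ separated points. On this sphere, a derivative transverse to $\mathbb R^m$ is a polynomial of degree $p$, up to an error of variance about $\tau_p(\rho^2/2)$. Learning all these polynomials costs $O(dm^p)$ queries. The upper bound shows that arbitrary configurations, including unbounded ones, cannot improve the exponent.

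The next result (proof in Appx. B.3) bounds how far virtual updates can move.

**Theorem 3** (Reach). *Fix a kernel (1), $\sigma>0$ and $c\in(0,1)$. If $T<(1-c)d^2/20$, every sequence in $\mathcal R$ with steps of length at most $1$ stays within distance $16T/((1-c)d)$ of its first point. Conversely, $O(d(1+\Delta))$ queries suffice to place any given segment of length $\Delta$ inside $\mathcal R$.*

Sharing queries is therefore very effective within a bounded region. For travel along a line, in this range of budgets, it saves at most a constant factor over repeated finite differences.

## 4 Conclusion

We have given matching bounds for both components of ZoRD. Under the hypotheses of Thm. 1 and with $T\le d+1$, finite differences are optimal to within one query at a single input. Across many inputs, sharing queries gives a stretched exponential gain whose exponent is set by a Poisson quantile.

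Three cases are not settled here: the sharp constant for non-SE kernels at larger noise, equality in (4), and budgets beyond the ranges of Thm. 2. Our constructions use designed queries, and we do not claim that ZoRD's own trajectory attains them.

## References

- A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.
- I. Coope and R. Tappenden. Efficient calculation of regular simplex gradients. *Computational Optimization and Applications*, 2019.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- A. A. Farzin, Y.-M. Pun, P. Braun and I. Shames. Spherical-design oracles for zeroth-order optimisation. arXiv:2610.24373, 2026.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
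- R. Horn and C. Johnson. *Matrix Analysis*, 2nd edition, 2013.
- H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.
- S. Müller, A. von Rohr and S. Trimpe. Local policy search with Bayesian optimization. *NeurIPS*, 2021.
- Y. Shu, Z. Dai, W. Sng, A. Verma, P. Jaillet and B. K. H. Low. Zeroth-order optimization with trajectory-informed derivative estimation. *ICLR*, 2023.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- A. von Rohr, C. Vernade and C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
- K. Wu, K. Kim, R. Garnett and J. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.

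## Appendix A Related Work

Müller et al. (2021) select queries to minimize $\operatorname{tr}\Sigma_T(x)$, and Wu et al. (2023) call its infimum the *error function*. Wu et al. give upper bounds for it. Their SE bound already contains the Lambert constant: it is $d(1-\gamma)$ with $2d$ queries. Thm. 1 reaches that error with $d+1$ queries and shows that $d$ are necessary.

Von Rohr et al. (2026) improve the upper bounds for budgets above a multiple of $d$. For the SE kernel, they also show that the error function cannot decay faster than $1/T$ when the other parameters are fixed. Thm. 1 concerns the high-dimensional regime, where it determines the function to within an additive $\gamma$ for all $T\le d+1$.

Regular simplex estimators are established tools (Coope and Tappenden, 2019; Farzin et al., 2026). The new part of Thm. 1 is the converse over all designs. Lam et al. (2020) and Alabdulkareem and Honorio (2020) study minimax gradient estimation over deterministic function classes.

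The closest precedent we know for Thm. 2 is the polynomial staircase of Ghorbani et al. (2021) for kernel regression with uniform data on a sphere. Our construction uses the same approximation principle. Our converse must handle arbitrary queries and arbitrary target sets. It uses Maurey's sampling argument and an exponential tilt in the spirit of measure localization (Eldan, 2018). The greedy variance argument in Appx. B.2 follows Srinivas et al. (2010) and Vakili et al. (2021).

## Appendix B Proofs

### B.1 Proof of Theorem 1

**Preparation.** Write $\circ$ for the entrywise product. For $P,Q\succeq0$, we use three classical facts (Horn and Johnson, 2013, Ch. 7):

- $P\circ Q\succeq0$ (Schur).
- $\det P\le\prod_iP_{ii}$ (Hadamard).
- $\det(P\circ Q)\ge\det P\prod_iQ_{ii}$ (Oppenheim).

Set $u=1-\gamma$. For $a>0$, put $\beta=u(\gamma+a)$. Call $a$ *admissible* if

$$u\le\gamma+a,\qquad 2\beta\ln(1+\gamma/a)\le1-u^2.$$

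**Lemma B.1.** *If $a$ is admissible, then all $T\times T$ matrices $S\succeq0$ and $M\succ0$ satisfy*

$$\operatorname{tr}\big(M(S+M)^{-1}\big)+\beta\ln\frac{\det(S+aI)}{\det M}+a\operatorname{tr}M\ \ge\ T\Big(u+\beta\ln\frac{\gamma+a}{u}+au\Big).$$

*Proof.* Choose an orthonormal basis in which $Z=M^{-1/2}SM^{-1/2}$ is diagonal, with entries $z_i\ge0$. For every index set $J$,

$$\det (M^{-1})_{JJ}\ge\frac1{\det M_{JJ}}\ge\prod_{i\in J}M_{ii}^{-1}.$$

Expanding in principal minors therefore gives

$$\frac{\det(S+aI)}{\det M}=\det(Z+aM^{-1})\ge\prod_i(z_i+a/M_{ii}).$$

The left side of the lemma is thus at least $\sum_iH(z_i,M_{ii})$, where

$$H(z,m)=\frac1{1+z}+\beta\ln(z+a/m)+am.$$

For fixed $z\ge0$, the minimum over $m>0$ occurs where $z=(\beta-am)/m^2$. In particular, $m\le\beta/a$. With $q=m^2-am+\beta$, the value there is

$$H_0(m)=\frac{m^2}{q}+\beta\ln\frac{\beta}{m^2}+am.$$

Differentiating gives

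$$H_0'(m)=\frac{(2\beta-am)(m+q)(m-q)}{mq^2},\qquad m-q=(m-u)(\gamma+a-m).$$

So the minimum on $(0,\beta/a]$ is at $u$ or at $\beta/a$. Admissibility gives

$$H_0(\beta/a)-H_0(u)=1-u^2-2\beta\ln(1+\gamma/a)\ge0.$$

Finally, $H_0(u)=u+\beta\ln((\gamma+a)/u)+au$. ∎

**Lemma B.2.** *Let $a$ be admissible and put $b(w)=\frac{u}{\gamma+a}e^{a(w-u)/\beta}$. Let $S,B\succeq0$, $Q=S\circ B$ and $\delta>0$. Suppose that for each $i$ there is $w_i$ with*

$$w_i\le Q_{ii}+\delta,\qquad b(w_i)(S_{ii}+a)\le w_i,\qquad a\,b(w_i)\le\delta. \tag{5}$$

*Then $\operatorname{tr}\big(S(S+Q+\delta I)^{-1}\big)\le\gamma T$.*

*Proof.* Write $b_i=b(w_i)$. Let $\Theta$ be diagonal with entries $\theta_i=\min\{1,\sqrt{b_i/B_{ii}}\}$, taking $\theta_i=1$ if $B_{ii}=0$. Obtain $B'\succeq0$ from $\Theta B\Theta$ by raising its diagonal entries to $b_i$. Set $M'=(S+aI)\circ B'$. Oppenheim's inequality and (5) give

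$$\det M'\ge\det(S+aI)\prod_ib_i,\qquad \operatorname{tr}M'\le\sum_iw_i. \tag{6}$$

The matrices $M'$ and $\Theta Q\Theta+\delta I$ agree off the diagonal. If $\theta_i=1$, then $M'_{ii}\le w_i\le Q_{ii}+\delta$. If $\theta_i<1$, then $M'_{ii}=\theta_i^2Q_{ii}+ab_i\le\theta_i^2Q_{ii}+\delta$. Hence $M'\preceq\Theta Q\Theta+\delta I$.

The matrix $\Theta Q\Theta$ is orthogonally similar to $Q^{1/2}\Theta^2Q^{1/2}\preceq Q$. So some orthogonal conjugate $M$ of $M'$ satisfies $0\prec M\preceq Q+\delta I$. By Lemma B.1 and (6),

$$\operatorname{tr}\big(M(S+M)^{-1}\big)\ge uT+\sum_i\Big[\beta\ln\frac{(\gamma+a)b_i}{u}-a(w_i-u)\Big]=uT.$$

Therefore $\operatorname{tr}(S(S+Q+\delta I)^{-1})\le\operatorname{tr}(S(S+M)^{-1})\le\gamma T$. ∎

**Reduction for Part (a).** Translate so that $x=0$. Put $v_i=\|x_i\|^2$, $g_i=g(v_i/2)$ and $S_{ij}=g_ig_j\langle x_i,x_j\rangle$. By (2),

$$d-\operatorname{tr}\Sigma_T(0)=\operatorname{tr}\big(S(K+\sigma^2I)^{-1}\big).$$

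Expand $e^{\lambda\langle x_i,x_j\rangle}$ in (1) and discard the positive semidefinite term of degree zero. This gives $K\succeq[\langle x_i,x_j\rangle\widehat B_{ij}]$, where

$$\widehat B_{ij}=\sum_{l\ge0}\int\lambda e^{-\lambda(v_i+v_j)/2}\frac{(\lambda\langle x_i,x_j\rangle)^l}{(l+1)!}\,d\omega.$$

Every summand is a positive semidefinite matrix. The summand $l=0$ dominates $[g_ig_j]$, by Cauchy–Schwarz for the probability measure $\lambda\,d\omega$. Thus $B_{ij}=\widehat B_{ij}/(g_ig_j)-1$ defines a matrix $B\succeq0$, and

$$K\succeq S+S\circ B,\qquad S_{ii}=s(v_i),\qquad (S\circ B)_{ii}=n(v_i),$$

where $n=\ell-s$.

Let $D=\ell(v_*)+\sigma^2$, and normalize by setting

$$\bar s=s/D,\qquad \bar m=(n+\sigma^2)/D,\qquad\delta=\sigma^2/D.$$

Then $\bar s(v_*)=\gamma$ and $\bar m(v_*)=u$. We apply Lemma B.2 to $S/D$. It suffices to find an admissible $a$ such that every $v\ge0$ has a $w$ with

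$$w\le\bar m(v),\qquad b(w)(\bar s(v)+a)\le w,\qquad a\,b(w)\le\delta. \tag{7}$$

**The SE Kernel.** The ratio in (3) is $v/((1+\sigma^2)e^v-1)$. Differentiation gives

$$v_*=u,\qquad(1+\sigma^2)\gamma e^u=1,\qquad D=ue^{-u}/\gamma.$$

Take $a=u$, which is admissible because $2u\ln(1/u)\le1-u^2$. Then $b(w)=ue^{w-u}$. Set

$$\bar v=\min\{v,1\},\qquad w=\gamma\bar v+u^2=u+\gamma(\bar v-u).$$

The function $\bar m$ has derivative $ve^{-v}/D$. It is increasing, convex on $[0,1]$, and has slope $\gamma$ at $u$. This gives $w\le\bar m(\bar v)\le\bar m(v)$.

The second condition in (7) is equivalent to

$$\gamma ve^{-v}+u\cdot ue^{-u}\le we^{-w}.$$

It follows from $ve^{-v}\le\bar ve^{-\bar v}$ and the concavity of $te^{-t}$ on $[0,1]$.

Since $w-u\le\gamma^2$, the third condition follows from $ue^{\gamma^2}\le\delta/u$. To prove this, write

$$\frac\delta u=\frac{1-(1-u)e^u}{u^2}=\sum_{j\ge0}\frac{j+1}{(j+2)!}u^j.$$

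This series has value $1$ and derivative $e-2<3/4$ at $u=1$. Its second derivative is at least $1/4$ on $[0,1]$. Hence $\delta/u\ge1-3\gamma/4+\gamma^2/8$. On the other hand,

$$ue^{\gamma^2}\le(1-\gamma)\big(1+\gamma^2+\tfrac34\gamma^4\big)\le1-\tfrac34\gamma+\tfrac19\gamma^2,$$

using $\gamma(1-\gamma)\le1/4$ and $\gamma^2(1-\gamma)\le4/27$. This proves (7) for every $\sigma>0$.

**Other Kernels.** Constants here depend only on the kernel. Dominated convergence gives $vg''(v)\to0$ as $v\to0$. Hence $s,n\in C^2[0,\infty)$, with

$$n(0)=n'(0)=0,\qquad n''(0)=\int\lambda^2d\omega>0.$$

Testing $v=\sigma$ in (3) shows that $u=O(\sigma)$ as $\sigma\to0$. Cauchy–Schwarz gives $s(v)\le vg(v)$, so

$$n(v)\ge\int\big(1-(1+\lambda v)e^{-\lambda v}\big)d\omega.$$

The right side is positive and increasing for $v>0$.

The function $\Phi=\gamma(n+\sigma^2)-us$ is nonnegative and vanishes at $v_*$. By the preceding facts and $s\le1$, there are $v_0,c_1>0$ such that, for small $\sigma$, we have $\Phi''\ge c_1$ on $[0,v_0]$ and $\Phi\ge c_1$ on $[v_0,\infty)$. In particular, $v_*<v_0$. Since $n$ is Lipschitz on $[0,v_0]$ and takes values in $[0,1]$, it follows that $\Phi(v)\ge c_2(n(v)-n(v_*))^2$ everywhere.

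Take $a=\sigma^3$ and $w=\bar m(v)$. For small $\sigma$, this $a$ is admissible because $\beta\ln(1+\gamma/a)=O(\sigma\ln(1/\sigma))$. Since $uD\ge\sigma^2$, for small $\sigma$ we have

$$\gamma w-u\bar s(v)\ge c_2D(w-u)^2\ge\frac au(w-u)^2.$$

Using $e^{-t}\ge1-t$,

$$(\gamma+a)we^{-a(w-u)/\beta}\ge\gamma w+au-\frac au(w-u)^2\ge u(\bar s(v)+a).$$

This is the second condition in (7). Finally, $aw/\beta\le\sigma(1+\sigma^2)/\gamma$, so $b(w)\le1$ uniformly in $v$ for small $\sigma$. Then $ab(w)\le\sigma^3\le\sigma^2/(1+\sigma^2)\le\delta$. This proves (a).

**Part (b).** Choose vectors $\xi_i$ with $\langle\xi_i,\xi_j\rangle=\mathbf 1_{i=j}-1/T$. They sum to zero, and $\Pi=\sum_i\xi_i\xi_i^\top$ is a projection of rank $T-1$. Observe $y_i$ at $x+\sqrt{v_*}\,\xi_i$ and let $Y=\sum_iy_i\xi_i$. Up to scale, this is the FD estimator in Eq. (2) of Shu et al., because the observation at $x$ cancels.

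The covariance of $(y_i)$ is $DI$ plus a multiple of the all-ones matrix. With $\tilde g=g(v_*(1-1/T)/2)\ge g(v_*/2)$, we obtain

$$\operatorname{Cov}(Y)=D\Pi,\qquad\operatorname{Cov}(\nabla f(x),Y)=\sqrt{v_*}\,\tilde g\,\Pi.$$

The estimator $\sqrt{v_*}\tilde gY/D$ therefore has error covariance $I-(v_*\tilde g^2/D)\Pi\preceq I-\gamma\Pi$. ∎

### B.2 Proof of Theorem 2

**Preparation.** The kernel (1) has the unit-norm feature map

$$\phi(x)=\bigoplus_{l\ge0}\Big[\lambda\mapsto\sqrt{\mathbb P(\mathrm{Poisson}(\lambda\|x\|^2)=l)}\Big]\otimes\Big(\frac{x}{\|x\|}\Big)^{\otimes l}, \tag{8}$$

where the first factor lies in $L^2(\omega)$. Replacing $\omega$ by $\omega'=\lambda\,\omega$ gives a unit-norm feature map $\phi'$ for the kernel $g(\|x-x'\|^2/2)$.

Any two feature maps of a kernel have isometric spans. We may therefore change the realization of $\phi'$, extending operators by zero outside its span.

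**Lemma B.3.** *Let $z_1,\dots,z_n\in\mathbb R^d$ with $n<d$. There is an operator $0\preceq A\preceq I$ with $\operatorname{tr}A\le T/(d-n)$ such that, for every $i$,*

$$\langle\phi'(z_i),A\phi'(z_i)\rangle\ge1-\min\Big\{\|\Sigma_T(z_i)\|_2,\ \frac{\operatorname{tr}\Sigma_T(z_i)}{d-n}\Big\}.$$

*Proof.* Choose orthonormal vectors $e_1,\dots,e_{d-n}$ orthogonal to all the $z_i$. Differentiating (1) gives

$$\langle\partial_{e_j}\phi(z_i),\partial_{e_l}\phi(z_{i'})\rangle=\mathbf 1_{j=l}\langle\phi'(z_i),\phi'(z_{i'})\rangle.$$

So the maps $J_j:\phi'(z_i)\mapsto\partial_{e_j}\phi(z_i)$ extend to isometries of $\operatorname{span}\{\phi'(z_i)\}$ with mutually orthogonal ranges.

Let $P$ project onto $\operatorname{span}\{\phi(x_t):t\le T\}$, and set $A=(d-n)^{-1}\sum_jJ_j^*PJ_j$. Orthogonality of the ranges gives the trace bound. The posterior variance of $\partial_{e_j}f(z_i)$ is at least its noise-free value $1-\|PJ_j\phi'(z_i)\|^2$. Averaging over $j$ finishes the proof. ∎

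**Lemma B.4.** *Let $Y$ be a finite nonempty subset of a Hilbert space, and let $L>0$. Let $y_0$ maximize $\Xi(w)=\sum_{y\in Y}e^{-L\|y-w\|^2}$, and set $\pi(y)=e^{-L\|y-y_0\|^2}/\Xi(y_0)$. Then $\pi$ has mean $y_0$, its atoms are at most $1/\Xi(y_0)$, and for all $w$ and integers $j\ge1$,*

$$\mathbb E_\pi\langle y-y_0,w\rangle^{2j}\le C_j\|w\|^{2j}L^{-j}.$$

*Proof.* The maximum is attained in the convex hull of $Y$. Maximality gives

$$\mathbb E_\pi e^{2L\langle y-y_0,w\rangle}=e^{L\|w\|^2}\frac{\Xi(y_0+w)}{\Xi(y_0)}\le e^{L\|w\|^2}.$$

Thus $y-y_0$ is centered and sub-Gaussian with variance proxy $1/(2L)$. The bound on the atoms is immediate. ∎

By (4), we can fix $v_0\in(0,\rho^2/2)$ with $\tau:=\tau_{p-1}(v_0)>c$. We then fix $\varepsilon\in(0,1/4)$ so small that

$$\sqrt{1-\tau+2\varepsilon}+\varepsilon<\sqrt{1-c-3\varepsilon}. \tag{9}$$

**Lemma B.5.** *There are $C',L_0$, independent of $d$, with the following property. If $L\ge L_0$ and $Z$ is a finite $\rho$-separated set with $|Z|\ge e^{C'L}$, then there are a probability measure $\pi$ on $Z$ and vectors $\chi(z)$ such that, for independent $z,z'\sim\pi$,*

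$$\mathbb E\|\phi'(z)-\chi(z)\|^2\le1-\tau+2\varepsilon,\qquad\mathbb E\langle\chi(z),\chi(z')\rangle^2\le C'L^{-p}. \tag{10}$$

*Proof.* Choose $\lambda_0>0$ with $\omega'((0,\lambda_0))\le\varepsilon$. Choose $\eta>0$ with $((1+\eta)^p-1)^2\le\varepsilon$. Then choose $R$ with $e^{-\lambda_0R^2/(2p)}\le\eta^2/2$.

*Case 1: some ball of radius $R$ contains at least $e^{LR^2}/\varepsilon^2$ points of $Z$.* Apply Lemma B.4 to $Z$, and translate so that $y_0=0$. The value of $\Xi$ at the center of the ball is at least $\varepsilon^{-2}$, so the atoms of $\pi$ are at most $\varepsilon^2$.

Let $Z_-=\{z\in Z:\|z\|^2\le v_0\}$. Distinct points of $Z_-$ satisfy $\langle z,z'\rangle\le v_0-\rho^2/2<0$. Conditioning on $z'$ and applying Chebyshev's inequality gives, for large $L$,

$$\pi(Z_-)^2\le\varepsilon^2+\frac{C_1v_0}{L(\rho^2/2-v_0)^2}\le4\varepsilon^2.$$

Set $\chi=0$ on $Z_-$. Elsewhere, let $\chi(z)$ consist of the terms $l\ge p$ in the expansion (8) of $\phi'(z)$. Outside $Z_-$,

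$$\|\phi'(z)-\chi(z)\|^2=1-\tau_{p-1}(\|z\|^2)\le1-\tau.$$

This proves the first bound in (10). For $z,z'\notin Z_-$, Cauchy–Schwarz gives

$$|\langle\chi(z),\chi(z')\rangle|\le\Big|\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\Big|^p\le v_0^{-p/2}\Big|\Big\langle z,\frac{z'}{\|z'\|}\Big\rangle\Big|^p.$$

The second bound now follows from Lemma B.4.

*Case 2: no such ball exists.* Let $\psi$ be a unit-norm feature map for $e^{-\lambda_0\|z-z'\|^2/(2p)}$. Splitting $\omega'$ at $\lambda_0$, we can realize

$$\phi'=(\psi^{\otimes p}\otimes\phi_1)\oplus\phi_2,\qquad\|\phi_1\|\le1,\qquad\|\phi_2\|^2\le\varepsilon.$$

Here $\phi_1$ represents the kernel $\int_{\lambda\ge\lambda_0}e^{-(\lambda-\lambda_0)\|z-z'\|^2/2}d\omega'$.

Apply Lemma B.4 to $\psi(Z)$, and view $\pi$ as a measure on $Z$. We have $\Xi(y_0)\ge\Xi(0)=|Z|e^{-L}$. If $C'\ge R^2+2$, every ball of radius $R$ in $\mathbb R^d$ therefore has mass at most $e^{-L}/\varepsilon^2$. For large $L$,

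$$\|y_0\|^2=\mathbb E\langle\psi(z),\psi(z')\rangle\le e^{-L}/\varepsilon^2+\eta^2/2\le\eta^2.$$

Set $\chi(z)=((\psi(z)-y_0)^{\otimes p}\otimes\phi_1(z))\oplus0$. By the choice of $\eta$, we have $\|\phi'-\chi\|^2\le2\varepsilon$. Since $\|\psi-y_0\|\le2$, Lemma B.4 gives

$$\mathbb E\langle\chi(z),\chi(z')\rangle^2\le\mathbb E\langle\psi(z)-y_0,\psi(z')-y_0\rangle^{2p}\le4^pC_pL^{-p}.$$

Taking $C'$ large enough covers both cases. ∎

**Upper Bound.** Put $b=2T/d$ and $L=\max\{L_0,(C'b/\varepsilon^4)^{1/p}\}$. Suppose that $\overline{\mathcal R}$ contains a finite $\rho$-separated set $Z$ with $|Z|\ge e^{C'L}$. Take $\pi$ and $\chi$ from Lemma B.5, and let $W=\mathbb E_\pi[\phi'(z)\otimes\phi'(z)]$.

Draw $n=\lceil b/\varepsilon^2\rceil$ independent points from $\pi$. Their empirical counterpart $\widehat W$ satisfies $\mathbb E\|\widehat W-W\|_{\rm HS}^2\le1/n$ in Hilbert–Schmidt norm. Fix a sample with $\|\widehat W-W\|_{\rm HS}^2\le1/n$.

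For large $C$, the range of $T$ ensures $n\le\varepsilon d$. Lemma B.3 then gives $0\preceq A\preceq I$ with $\operatorname{tr}A\le b$ and $\operatorname{tr}(A\widehat W)\ge1-c-2\varepsilon$. Since $\|A\|_{\rm HS}\le\sqrt b$,

$$\operatorname{tr}(AW)\ge1-c-3\varepsilon.$$

On the other hand, (10) gives

$$\mathbb E\langle\chi,A\chi\rangle\le\|A\|_{\rm HS}\,\|\mathbb E[\chi\otimes\chi]\|_{\rm HS}\le\sqrt{bC'L^{-p}}\le\varepsilon^2.$$

By the triangle inequality,

$$\sqrt{\operatorname{tr}(AW)}=\big(\mathbb E\|A^{1/2}\phi'\|^2\big)^{1/2}\le\sqrt{1-\tau+2\varepsilon}+\varepsilon.$$

This contradicts (9). Hence $\ln\overline N\le C'L=O((T/d)^{1/p})$.

**Lower Bound for $\overline N$.** Fix $v>\rho^2/2$ and a new $\varepsilon>0$ such that

$$c':=\big(\sqrt{\tau_p(v)}+2\varepsilon\big)^2<c.$$

Fix $h\in(0,1]$ such that the noise-free central difference with step $h$ approximates a unit directional derivative with root mean square error at most $\varepsilon$. By isotropy, $h$ does not depend on $d$.

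Let $U$ be the span of the first $m$ coordinate vectors. Let $\mathbb S\subset U$ be the sphere of radius $\sqrt v$, with its uniform probability measure. Put $\theta=1-\rho^2/(2v)>0$. The standard cap bound says that the points of $\mathbb S$ within distance $\rho$ of a given point have measure at most $e^{-m\theta^2/2}$. So a maximal $\rho$-separated set $Z_0\subset\mathbb S$ has at least $e^{m\theta^2/2}$ points.

Draw $z_1,\dots,z_M$ independently from $\mathbb S$, and query $z_i\pm he_j$ for all $i\le M$ and $m<j\le d$. Fix such a $j$, and define on $\mathbb S$

$$F(z)=\partial_jf(z),\qquad H(z)=\frac{f(z+he_j)-f(z-he_j)}{2h}.$$

The covariance of $F$ is $\int e^{-\lambda v}e^{\lambda\langle z,z'\rangle}d\omega'$. Expanding the exponential shows that $F$ is distributed as a random polynomial of degree at most $p$ plus a remainder of variance $\tau_p(v)$.

Let $Q$ project $L^2(\mathbb S)$ onto these polynomials. Its integral kernel satisfies $\int Q(z,z')^2dz'=\operatorname{rank}Q\le(m+1)^p$. Since $Q$ and $I-Q$ are contractions, rotation invariance gives, at every $z\in\mathbb S$,

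$$\big(\mathbb E(F(z)-QH(z))^2\big)^{1/2}\le\sqrt{\tau_p(v)}+\varepsilon.$$

Let $\widehat H_i$ be the observed central difference at $z_i$, and set $\widehat F(z)=M^{-1}\sum_iQ(z,z_i)\widehat H_i$. Given $f$, this is an average of independent terms with mean $QH(z)$. Since $\operatorname{Var}H\le1$,

$$\mathbb E(\widehat F(z)-QH(z))^2\le\frac{(m+1)^p}{M}\Big(1+\frac{\sigma^2}{2h^2}\Big)\le\frac{\varepsilon^2}2$$

for $M=K_1(m+1)^p$, with a sufficiently large integer constant $K_1$.

By averaging and Markov's inequality, we can fix the $z_i$ so that this mean square error is at most $\varepsilon^2$ on a subset $Z_1$ containing at least half of $Z_0$. For $z\in Z_1$, the posterior variance of $\partial_jf(z)$ is at most $c'$. By symmetry, the same set works for every $j>m$. Thus $\operatorname{tr}\Sigma_T(z)\le c'd+m$ on $Z_1$.

Take

$$m=\big\lfloor(T/(4K_1d))^{1/p}\big\rfloor-1.$$

The design uses at most $T/2$ queries, and further queries can only reduce the covariance. For large $C$, the integer $m$ is large and satisfies $m\le(c-c')d$. Hence $Z_1\subset\overline{\mathcal R}$ and $\ln|Z_1|=\Omega((T/d)^{1/p})$.

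**Lower Bound for $N$.** We must also control the directions in $U$. Let $\mathbb B\subset U$ be the ball of radius $\sqrt v+1$.

As $\|x\|$ ranges over $[0,\sqrt v+1]$, the first factors in (8) form a compact curve in $\bigoplus_lL^2(\omega)$ that does not depend on $m$. Consequently, for every $\eta>0$, the set $\phi(\mathbb B)$ lies within $\eta$ of a subspace of dimension at most $D_0=K_2(m+1)^J$. The integers $K_2$ and $J\ge1$ depend only on $\eta$, $v$ and the kernel.

Starting from the prior, select $T'$ queries in $\mathbb B$, each maximizing the current posterior variance of $f$. Let $K'$ be their kernel matrix, and let $V$ be the final maximum variance on $\mathbb B$. The chain rule for Gaussian determinants gives the first inequality below. Splitting the features along the approximating subspace gives the second:

$$T'\ln\Big(1+\frac V{\sigma^2}\Big)\le\ln\det\Big(I+\frac{K'}{\sigma^2}\Big)\le D_0\ln\Big(1+\frac{T'}{D_0\sigma^2}\Big)+\frac{T'\eta^2}{\sigma^2}.$$

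Choose $\eta$ small and $T'/D_0$ large. We obtain $V\le(\varepsilon h)^2$ with $T'=K_3(m+1)^J$. Comparing with a central difference shows that, for $z\in\mathbb S$ and every unit vector $e\in U$, the posterior standard deviation of $\partial_ef(z)$ is at most $2\varepsilon\le\sqrt c$.

Combine the two designs. Each reflection of a coordinate $j>m$ preserves the prior, the combined design and every $z\in\mathbb S$. So the posterior gradient covariance at $z$ is block diagonal, with blocks $U$ and the individual coordinates $j>m$. On $Z_1$, every block has norm at most $c$.

Finally, let $\alpha=p/J$. If $T\le d^{1+\alpha}$, then $(m+1)^J\le d$, so $T'\le K_3d\le T/2$ for large $C$. The combined design fits the budget, and $Z_1\subset\mathcal R$. ∎

### B.3 Proof of Theorem 3

**Upper Bound.** Suppose the sequence reaches distance $\Delta$ from its first point. Project it onto the direction of that displacement, measured from the first point. For each $i=0,\dots,\lfloor\Delta/2\rfloor$, some term $z_i$ has projection in $[2i,2i+1]$. This gives $n_0>\Delta/2$ trusted points with $\|z_i-z_j\|\ge|i-j|$.

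The Gram matrix of the vectors $\phi'(z_i)$ has norm at most

$$\sum_{i\in\mathbb Z}g(i^2/2)\le1+\sqrt{2\pi}\int\sqrt\lambda\,d\omega<4.$$

Applying Lemma B.3 to any $n\le n_0$ of these points, with $n<d$, and summing gives

$$(1-c)\,n(d-n)\le4T.$$

If $n_0\ge\lfloor d/2\rfloor$, the choice $n=\lfloor d/2\rfloor$ gives $T\ge(1-c)d^2/20$, contrary to the hypothesis. Hence $n_0<d/2$. Taking $n=n_0$ yields $\Delta<2n_0\le16T/((1-c)d)$.

**Construction.** Set $\varepsilon=\sqrt c/3$, and choose $h$ for this $\varepsilon$ as in Appx. B.2. At any point $z$, repeat each coordinate central difference until its noise has standard deviation at most $\varepsilon$. This costs $O(d)$ queries. The coordinate errors are uncorrelated by reflection symmetry, so the posterior gradient covariance at $z$ is at most $4\varepsilon^2I$.

For every unit vector $e$, the prior standard deviation of $\partial_ef(z)-\partial_ef(z')$ is at most $(3\int\lambda^2d\omega)^{1/2}\|z-z'\|$. A ball of constant radius about $z$ is therefore trusted. Covering the segment by $O(1+\Delta)$ such balls completes the proof. ∎
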